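# On the Chaotic Dynamics of Soft-Max Policy Gradient in Rock-Paper-Scissors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulations by Bernasconi et al. suggest that two agents running soft-max policy gradient in Rock-Paper-Scissors behave chaotically. We prove that their continuous-time mean dynamics are chaotic. For all learning rates, in Rock-Paper-Scissors and in every sufficiently close $3\times3$ bimatrix game, the dynamics have compact invariant sets of fully mixed strategies with positive topological entropy. More strongly, a suitable initialization prescribes two things at once. The winner at regularly spaced changes of play follows any given sequence of coin tosses. The logarithmic distance from the border of the strategy space follows, up to a bounded error, any sufficiently large and slowly varying sequence. Hence bounded, escaping, and oscillating trajectories coexist. The discrete-time algorithm, with exact gradients and any constant step sizes, also realizes every sequence of tosses, along trajectories that tend to the border. All our trajectories lie near the border, and we make no claim about their measure.

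## KEYWORDS

Evolutionary Game Theory; Multiagent Learning; Policy Gradient; Chaos

## 1 INTRODUCTION

A standard way to understand a multi-agent learning algorithm is to study its mean dynamics. In zero-sum games with a fully mixed equilibrium, the Replicator Dynamics (RD) and, more generally, regularized learning conserve an energy and are Poincaré recurrent [9, 11]. Under RD, this energy keeps each interior trajectory away from the border of the strategy space.

Much less is known about the Soft-max Policy Gradient (SPG) algorithm and its mean dynamics (SPGD). Hennes et al. [6] observe that its time averages can miss the equilibrium of a biased Rock-Paper-Scissors (RPS) game. Bernasconi et al. [3] use a volume argument to exclude asymptotically stable interior sets. They also simulate two agents in RPS, find that nearby initializations separate, and infer chaos. They leave open whether this can be proved and whether trajectories can tend to the border.

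Existing results on chaos in games do not settle these questions. The chaos found by Sato et al. [12] for RD in RPS games is numerical. For multiplicative weights, Li-Yorke chaos in congestion games [10] and volume expansion in zero-sum games [5] are effects of the step size. Andrade et al. [1] approximate arbitrary dynamics by RD in large games built for that purpose. Van Strien and Sparrow [14, 15] prove chaos for fictitious play, whose vector field is discontinuous.

SPGD pose an additional difficulty. No conserved energy is available, so a trajectory that makes unpredictable choices might drift out of every compact set. Homburg, Lamb, and Turaev [7] handle such a drift near symmetric homoclinic tangles of reversible systems: either it stays small, or it can be cancelled by its mirror image. We borrow this use of the mirror image. However, their theorem requires a tangle to be given, needs exact reversibility, and does not decide whether a drift exists.

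**Original Contributions.** We prove that SPGD are chaotic in standard RPS for all learning rates, and that this persists under every sufficiently small change of the payoffs, zero-sum or not (Theorem 5.1 and Corollary 5.2). The proof has three parts.

1. Near the border, SPGD converge to an explicit switching system in which each agent has her own clock (Section 3).
2. This system has a horseshoe, and we prove that the distance from the border drifts along it, through a third-order obstruction to a conservation law (Section 4).
3. Drifts of both signs let us steer that distance while encoding arbitrary coin tosses (Section 5).

The encoding of tosses extends to the exact-gradient algorithm with constant step sizes, along trajectories tending to the border (Theorem 5.3). All proofs are in the Appendix, and their numerical estimates can be checked by hand.

## 2 PRELIMINARIES

**Game Theory.** Two agents $i\in\{1,2\}$ have actions in $\mathbb Z_3$ and strategies $\mathbf x^{(i)}$. In the game $(A,B)$, their payoff vectors are $\mathbf u^{(1)}=A\mathbf x^{(2)}$ and $\mathbf u^{(2)}=B\mathbf x^{(1)}$, with means $\bar u^{(i)}=\mathbf x^{(i)\top}\mathbf u^{(i)}$. RPS is the zero-sum game $A=B=A^\circ$, where $A^\circ_{j+1,j}=1$, $A^\circ_{j-1,j}=-1$, and $A^\circ_{j,j}=0$.

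**Soft-Max Policy Gradient.** The strategy $\mathbf x^{(i)}$ is the soft-max of logits $\boldsymbol\theta^{(i)}$. Given learning rates $\eta_1,\eta_2>0$, which absorb the temperature, SPGD are
$$\dot\theta^{(i)}_j=\eta_i\,x^{(i)}_j\big(u^{(i)}_j-\bar u^{(i)}\big).\tag{1}$$
SPG adds the right-hand side of (1) to the logits at each step, and we interpolate its logits linearly. Both conserve the sum of an agent's logits, which we set to zero.

The *depth* of a state is $\max_{i,j}(-\theta^{(i)}_j)$. It tends to infinity exactly when the state tends to the border. A *phase* is a maximal time interval on which each agent has a fixed, unique most likely action. If these actions are $j$ and $k$, the *outcome* of the phase is $A^\circ_{j,k}\in\{1,0,-1\}$. We also write it as $\mathsf W$, $\mathsf T$, or $\mathsf L$ (agent 1 wins, ties, or loses).

**Dynamical Systems.** We use two standard facts. First, suppose that for every $k$ a compact invariant set contains $2^k$ trajectories, any two of which are $0.1$ apart at some time in $[0,(k+1)T]$. Then its topological entropy is at least $(\log2)/T$. Second, by the Poincaré-Miranda theorem [8], a continuous map from a square to $\mathbb R^2$ has a zero if its $i$-th component has opposite signs on the $i$-th pair of opposite sides, for $i=1,2$.

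## 3 SOFT-MAX POLICY GRADIENT DYNAMICS NEAR THE BORDER

For each agent, let $w_j=\eta_i^{-1/3}e^{-\theta_j}$. (Exponentiated negative logits are used for a single agent in [2].) Put $Z(\mathbf w)=w_0w_1+w_1w_2+w_2w_0$. Then $w_0w_1w_2=1/\eta_i$ and $x_j=w_{j+1}w_{j-1}/Z$, so (1) becomes
$$\dot w_j=\frac{\bar u-u_j}{Z(\mathbf w)}.\tag{2}$$
Equation (2) is invariant under $(\mathbf w,t)\mapsto(\lambda\mathbf w,\lambda^3t)$. Large depth therefore corresponds, after rescaling, to $w_0w_1w_2\to0$.

**Limit Dynamics.** Set $w_0w_1w_2=0$ in RPS. An agent with $w_j=0$ plays $j$, and her state is $(a,b)=(w_{j+1},w_{j-1})$. In her own clock $s$, defined by $dt=ab\,ds$, she moves with velocity
$$(2,1)\ \text{if winning},\qquad(-1,1)\ \text{if tied},\qquad(-1,-2)\ \text{if losing}.$$
On reaching $(0,E)$ she switches to $j+1$ and restarts from $(E,0)$. On reaching $(E,0)$ she switches to $j-1$ and restarts from $(0,E)$. An arc is *regular* if it has finitely many switches, no simultaneous ones, and no agent at $(0,0)$.

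These dynamics are invariant under scaling, cyclic relabelling of the actions, and swapping the agents. They are also *reversible*: negating the action labels and the time preserves them, while exchanging $a$ with $b$ and $\mathsf W$ with $\mathsf L$.

We measure their durations in units of $1/6$, that is, by $\int6ab\,ds$. Winning for own time $s$ takes
$$s^2(3E+4s)\ \text{ from }(E,0),\qquad s^2(6E+4s)\ \text{ from }(0,E).\tag{3}$$
The same formulas give the durations of losing stretches that end at $(0,E)$ and at $(E,0)$, respectively.

**A Cross-Section.** During a tie, $E=a+b$ is constant, $T^+=a^2(a+3b)$ decreases at unit rate, and $T^-=b^2(b+3a)=E^3-T^+$ increases at unit rate. Thus, with $N=(E_1^3+E_2^3)/2$, the quantities
$$p=\frac{T_1^--T_2^-}{N},\qquad q=\frac{T_1^+-T_2^+}{N},\qquad\rho=\log\big(E_1^{3/2}+E_2^{3/2}\big)$$
are constant during a tie. Moreover,
$$p+q=\frac{E_1^3-E_2^3}{N}=2\tanh\Big(\frac32\log\frac{E_1}{E_2}\Big).\tag{4}$$

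Let $\Sigma$ be the transversal section of the ties given by $T_1^++T_2^+=N$. It has three components, one per action. On each, $T^+_{1,2}=N(1\pm q)/2$ and $T^-_{1,2}=N(1\pm p)/2$. Hence $(p,q,\rho)\in(-1,1)^2\times\mathbb R$ are coordinates, and a tie meets $\Sigma$ exactly when $|p|,|q|<1$. Reversal exchanges $p$ and $q$, while swapping the agents negates both.

We use the same section and coordinates for SPGD and SPG, where the third component of $\mathbf w$ is $1/(\eta_iab)$. By scaling, a limit return map has the form $(p,q,\rho)\mapsto(P(p,q),\rho+D(p,q))$. We call $D$ its *drift*.

**Lemma 3.1.** *Fix a compact family of regular arcs from $\Sigma$ to $\Sigma$ with a common sequence of phases. Let $(A,B)\to(A^\circ,A^\circ)$ and $e^{-2\rho}/\eta_i\to0$ for $i=1,2$.*

*(i) The SPGD trajectories with the same initial coordinates eventually have the same phases. After rescaling, they converge uniformly to the arcs. The difference between the two return maps tends to zero uniformly in $C^1$.*

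*(ii) For fixed $\eta_1,\eta_2$, the same holds for SPG with $C^0$ in place of $C^1$, from any integer or fractional starting time. The return time depends continuously on the trajectory.*

## 4 LIMIT DYNAMICS ANALYSIS

Following Shilnikov [13], we describe arcs from $(p,q)$ to $(p',q')$ in *cross form*: we write $(q,p')=F(p,q')$ and regard the drift as a function of $(p,q')$. Lipschitz constants refer to the maximum norm, and $I=[-0.05,0.05]$.

### 4.1 A Horseshoe

**Lemma 4.1.** *There is a smooth $\frac1{20}$-Lipschitz function $f:I^2\to(0,0.01)$ such that*
$$F_+(p,q')=\big(f(q',p),\,f(p,q')\big)$$
*is the cross form of a family of regular arcs with outcomes $\mathsf{TLTWLWLTWT}$. Their drift $D_+$ is smooth and satisfies $D_+(p,q')=-D_+(q',p)$.*

We call these arcs *$+$ rallies*. Swapping the agents gives the *$-$ rallies*, with $F_-(p,q')=-F_+(-p,-q')$. Reversal preserves the sign of a rally. The fourth phase of a rally of sign $\sigma$ has outcome $\sigma$. If $p_*$ solves $p_*=f(p_*,p_*)$, then the $+$ rally from $(p_*,p_*)$ returns to that point with zero drift.

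### 4.2 Drift in Both Directions

An *exchange* is a regular arc from $\Sigma$ to $\Sigma$ with outcomes $\mathsf{TWT}$ or $\mathsf{TLT}$. The next lemma is the key step.

**Lemma 4.2.** *Some bi-infinite limit trajectory consists of one exchange, finitely many $-$ rallies, and otherwise $+$ rallies, and has total drift $\Theta\ne0$. Near this trajectory, the exchange has a smooth $\frac1{20}$-Lipschitz cross form with values in $I^2$.*

The proof does not evaluate $\Theta$. If all such drifts vanished, a function on a Cantor set of positive dimension would have increments asymptotic to the square or the cube of the distance. Additivity of increments rules this out.

Reversing the trajectory if necessary, we assume $\Theta>0$.

**Lemma 4.3.** *There are compact intervals $J\subset\operatorname{int}J'$ and four families of regular arcs from $\Sigma$ to $\Sigma$, called blocks and indexed by $(\sigma,\tau)\in\{\pm1\}^2$, such that:*

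1. *all blocks have the same number $M$ of switches, and the phase at one fixed position has outcome $\sigma$;*
2. *each block has a smooth $\frac1{20}$-Lipschitz cross form $F:J'\times J'\to\operatorname{int}(J\times J)$;*
3. *its drift $D$ is smooth and satisfies $\frac34\Theta\le\tau D\le\frac54\Theta$.*

## 5 TWO-POPULATION ANALYSIS

### 5.1 Mean Dynamics

**Theorem 5.1.** *There are a neighborhood $\mathcal U$ of RPS among all $3\times3$ bimatrix games, an integer $M$, and $\kappa>0$ with the following property. For all $\eta_1,\eta_2>0$ there are constants $r_*$ and $C$ such that, given*

- *a game $(A,B)\in\mathcal U$,*
- *tosses $\omega_k\in\{\pm1\}$, $k\in\mathbb Z$, and*
- *targets $r_k\ge r_*$, $k\in\mathbb Z$, with $|r_{k+1}-r_k|\le\kappa$,*

*some fully mixed SPGD trajectory, with its phases numbered consecutively by $\mathbb Z$, satisfies for every $k$:*

*(i) phase $kM$ has outcome $\omega_k$;*

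*(ii) during phases $kM,\dots,(k+1)M-1$, the depth stays within $C$ of $r_k$, and each of these phases lasts between $e^{3r_k}/C$ and $Ce^{3r_k}$.*

The proof follows curves of initializations, as in the blender construction of Bonatti and Díaz [4]. The index $\sigma$ of a block encodes the toss, and the index $\tau$ steers the depth.

**Corollary 5.2.** *For every game in $\mathcal U$ and all learning rates, SPGD satisfy the following.*

*(a) For each $r\ge r_*$, a compact invariant set of fully mixed profiles, with depth within $C$ of $r$, has positive topological entropy.*

*(b) Fully mixed trajectories can stay away from the border, converge to it, or oscillate between a compact interior set and arbitrarily large depths. These behaviors can be chosen independently for $t\to-\infty$ and $t\to+\infty$. In particular, no function on the interior that tends to infinity at the border is conserved, or even monotone, along every trajectory.*

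*(c) In RPS, on some trajectories the time-averaged strategies do not converge to the equilibrium, and the sum of the regrets $\max_j\int_0^t(u_j^{(i)}-\bar u^{(i)})$ grows linearly along a sequence of times.*

Parts (b) and (c) cannot occur under RD in RPS, where an energy is conserved and regret is bounded [9].

### 5.2 Constant Step Sizes

The simulations in [3] use discrete steps. The next result covers that algorithm with no smallness assumption on the steps.

**Theorem 5.3.** *Fix step sizes $\eta_1,\eta_2>0$ and a game sufficiently close to RPS, where the required closeness may depend on the step sizes. There are an integer $M_0$ and a compact curve of fully mixed initializations with the following property. For every $\omega\in\{\pm1\}^{\mathbb N}$, SPG started at some point of the curve has outcome $\omega_k$ in phase $M_0+kM$ for all $k\ge0$, and converges to the border.*

## 6 CONCLUSIONS AND FUTURE WORKS

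In and near RPS, SPGD are chaotic on compact interior sets, and the initialization can also steer their distance from the border. Our construction works at large depth. It does not determine the behavior of a typical initialization, including those simulated in [3]. Whether chaotic or escaping trajectories have positive measure in standard RPS is a natural next question. It would also be interesting to obtain bounded chaotic trajectories for arbitrary step sizes, and to treat sampled gradients.

## REFERENCES

[1] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," in *COLT*, 2021.

[2] J. Barzdukas, J. Peck, J. Schulz, P. Rauba, S. Basart, and L. Wells, "Demonstrating generalization failures via mixtures of conditional policies," arXiv:2607.03478, 2026.

[3] M. Bernasconi, F. Cacciamani, S. Fioravanti, N. Gatti, and F. Trovò, "On the evolutionary dynamics of soft-max policy gradient in multi-agent games," in *Workshop on Learning with Strategic Agents*, 2022.

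[4] C. Bonatti and L. J. Díaz, "Persistent nonhyperbolic transitive diffeomorphisms," *Annals of Mathematics*, vol. 143, 1996.

[5] Y. K. Cheung and G. Piliouras, "Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games," in *COLT*, 2019.

[6] D. Hennes et al., "Neural replicator dynamics," arXiv:1906.00190, 2019.

[7] A. J. Homburg, J. S. W. Lamb, and D. V. Turaev, "Symmetric homoclinic tangles in reversible dynamical systems have positive topological entropy," arXiv:2207.10624, 2022.

[8] W. Kulpa, "The Poincaré-Miranda theorem," *American Mathematical Monthly*, vol. 104, 1997.

[9] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, "Cycles in adversarial regularized learning," in *SODA*, 2018.

[10] G. Palaiopanos, I. Panageas, and G. Piliouras, "Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos," in *NeurIPS*, 2017.

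[11] G. Piliouras and J. S. Shamma, "Optimization despite chaos: Convex relaxations to complex limit sets via Poincaré recurrence," in *SODA*, 2014.

[12] Y. Sato, E. Akiyama, and J. D. Farmer, "Chaos in learning a simple two-person game," *PNAS*, vol. 99, 2002.

[13] L. P. Shilnikov, "On a Poincaré-Birkhoff problem," *Mathematics of the USSR-Sbornik*, vol. 3, 1967.

[14] S. van Strien, "Hamiltonian flows with random-walk behavior originating from zero-sum games and fictitious play," arXiv:0906.2058, 2009.

[15] S. van Strien and C. Sparrow, "Fictitious play in 3×3 games: Chaos and dithering behaviour," *Games and Economic Behavior*, vol. 73, 2011.

## A APPENDIX: OMITTED PROOFS FROM SECTION 3

**Proof of Lemma 3.1.** Divide $\mathbf w$ by $\lambda=e^{2\rho/3}$ and time by $\lambda^3$, freezing $\lambda$ when differentiating. The conserved products become $\varepsilon_i=e^{-2\rho}/\eta_i$, which we treat as parameters together with $(A,B)$. By compactness, it suffices to work near one arc.

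*(i)* Away from switches, use the coordinates $(a_i,b_i)$, the third component being $\varepsilon_i/(a_ib_i)$. The field (2) is jointly smooth in coordinates and parameters, including at $\varepsilon_i=0$. Hence trajectories and transversal hitting maps converge in $C^1$.

Now let agent 1, say, switch from $j$ to $k$, and let $l$ be her third action. Put $v=w_k-w_j$ and $c=w_l$, so that $c$ is bounded below and
$$w_k,\,w_j=\tfrac12\Big(\sqrt{v^2+4\varepsilon_1/c}\pm v\Big).$$
By regularity, the opponent is nearly pure, so $u_k-u_j\ge1/2$. Therefore $\dot v=-(u_k-u_j)/Z<0$, and the most likely action changes exactly once, at $v=0$.

On a fixed small interval $|v|\le h$, take $v$ as the independent variable for $Y=(c,a_2,b_2,t)$. We obtain $dY/dv=\Phi(v,Y)$, where $\Phi$ is a smooth function of $Y$, the parameters, $\mathbf x^{(1)}$, and $Z(\mathbf w^{(1)})$. In particular, $\Phi$ involves no division by $Z(\mathbf w^{(1)})$.

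At fixed $v$, we have $\partial_cw_j=\partial_cw_k$ and $w_jw_k=\varepsilon_1/c$. Hence $|\partial_c\log w_j|+|\partial_c\log w_k|=1/c$. Since $Z$ is a sum of monomials and each $x_j$ is a monomial divided by $Z$, their $c$-derivatives are bounded. Thus $\Phi$ and $\partial_Y\Phi$ are bounded uniformly in the parameters.

For each $v\neq0$, $\Phi(v,\cdot)$ converges in $C^1$ to the limit field, which is smooth up to $v=0$ from each side. Dominated convergence and Gronwall's inequality, applied to the equation and its linearization, give $C^1$ convergence of the passage from $v=h$ to $v=-h$. Composing finitely many passages proves (i). The argument also shows that the limit return map is smooth.

*(ii)* Here $\varepsilon_1$, $\varepsilon_2$, and the rescaled step all have the same order $\varepsilon$. During a step, each $\dot w_j$ equals the right-hand side of (2) at the start of the step, multiplied by the ratio $\lambda_j$ of the current $w_j$ to its value at that start. Logit increments are bounded, so each $\lambda_j$ lies between two positive constants.

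Away from switches, the less likely actions have probability $O(\varepsilon)$. All logit increments are then $O(\varepsilon)$, so $\lambda_j=1+O(\varepsilon)$. The scheme is thus a consistent discretization of a smooth field, and positions and velocities converge.

Near a switch, $Z\ge2\sqrt{c\varepsilon_1}$, so $x_l=O(\sqrt\varepsilon)$. Therefore
$$-Z\dot v=\lambda_k(u_k-\bar u)+\lambda_j(\bar u-u_j)=(\lambda_kx_j+\lambda_jx_k)(u_k-u_j)+O(\sqrt\varepsilon),$$
which is bounded below by a positive constant. So $v$ decreases strictly, and $dY/dv$ is bounded and converges for $v\ne0$. Dominated convergence and Gronwall's inequality give uniform convergence as before. Finally, the function defining $\Sigma$ is strictly monotone near the final crossing, so the return time is continuous. ∎

## B OMITTED PROOFS FROM SECTION 4

### B.1 Proof of Lemma 4.1

We build the rally from its middle. Agent 1 has just switched and starts winning from $(0,c)$. Agent 2 starts losing from $(1+e,1-e)$. Throughout, $|e|\le0.005$ and $|c-2.77|\le0.005$. Reversal maps this state to the one with parameters $(-e,c)$, so it suffices to follow the future.

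**Step 1: the next three phases.** Agent 2 reaches $(g,0)$ after time $t_1$, when agent 1 is at $(2s,c+s)$. By (3),
$$g=\tfrac12(1+3e),\qquad t_1=\tfrac14(1-e)^2(5+7e)=s^2(6c+4s).$$
Agent 1 then loses and reaches $(0,\ell)$ after time $t_2$, when agent 2 is at $(2z,g+z)$. Here
$$\ell=c-3s,\qquad t_2=2t_1-12s^3=z^2(6g+4z).$$
A tie follows, with $E_1=\ell$ and $E_2=m:=g+3z$. In this tie,
$$\delta:=T_2^+-T_1^+=2t_2+12z^3-\ell^3.$$

Differentiating gives
$$12s(c+s)\,ds=dt_1-6s^2dc,\qquad12z(g+z)\,dz=dt_2-9z^2de.$$
The following bounds are obtained row by row. The ranges of $s$ and $z$ are checked by substituting their endpoints into the increasing cubics above.

| | range | $\partial/\partial e$ | $\partial/\partial c$ |
|---|---|---|---|
| $t_1$ | $[1.246,1.254]$ | $[-0.773,-0.727]$ | $0$ |
| $s$ | $[0.265,0.267]$ | $[-0.081,-0.074]$ | $[-0.045,-0.043]$ |
| $\ell$ | $[1.964,1.980]$ | $[0.22,0.25]$ | $[1.12,1.14]$ |
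| $t_2$ | $[2.263,2.285]$ | $[-1.36,-1.24]$ | $[0.10,0.12]$ |
| $z$ | $[0.635,0.645]$ | $[-0.60,-0.54]$ | $[0.011,0.014]$ |
| $m$ | | $[-0.30,-0.12]$ | $[0.03,0.05]$ |
| $\delta$ | | $[-15,-12]$ | $[-15,-12]$ |

At $(e,c)=(0,2.77)$, substitution gives
$$s\in[0.2658,0.2659],\qquad t_2\in[2.2744,2.2747],\qquad z\in[0.6396,0.6398].$$
Hence $\delta\in[0.01,0.03]$ and $m\in[2.418,2.420]$ at that point. By the derivative bounds, $m\in[2.41,2.43]$ throughout.

Let $\delta^\pm=\delta(\pm e,c)$ and consider the diamond $|e|+|c-2.77|\le0.005$. On one pair of opposite sides, $\delta^+<0$ and $\delta^+\ge0.07$, respectively. The same holds for $\delta^-$ on the other pair. By Poincaré-Miranda, $(\delta^+,\delta^-)$ takes every value in $Q=[0.02,0.06]^2$.

For any direction $(de,dc)$, choose the sign for which $\pm de$ and $dc$ agree in sign. Then $d\delta^\pm$ has a constant sign and $|d\delta^\pm|\ge12(|de|+|dc|)$. So $(\delta^+,\delta^-)$ are smooth coordinates, and we restrict them to $Q$. Normalize tangent vectors by $\max|d\delta^\pm|=1$. Then $|d\ell|,|dm|\le0.1$, both at $(e,c)$ and at $(-e,c)$.

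**Step 2: the last two phases.** Since $\delta>0$, agent 1 leaves the tie first, when agent 2 is at $(\alpha,m-\alpha)$. Agent 1 then wins until agent 2 reaches $(0,m-3\alpha)$, at which moment agent 1 is at $(\ell+2\beta,\beta)$. Here
$$\alpha^2(3m-2\alpha)=\delta,\qquad\beta^2(3\ell+4\beta)=\alpha^2(3m-5\alpha)=\delta-3\alpha^3.$$
The final tie has
$$E_1=\ell+3\beta,\qquad E_2=m-3\alpha,\qquad Np=\beta^2(3\ell+7\beta)=\delta-3\alpha^3+3\beta^3.$$
Substitution gives $0.05<\alpha<0.1$ and $\alpha<\beta<1.1\alpha$. Therefore
$$E_1,E_2\in[2.1,2.32],\qquad N\in[9.2,12.5],\qquad0<p<0.007.$$

If $\delta=0.02$, then $\alpha<0.054$ and $E_1-E_2<-0.07$. If $\delta=0.06$, then $\alpha>0.091$ and $E_1-E_2>0.07$. By (4), $q<-0.06$ in the first case and $q>0.06$ in the second.

Next, we have
$$6\alpha(m-\alpha)\,d\alpha=d\delta-3\alpha^2dm,\qquad6\beta(\ell+2\beta)\,d\beta=d\delta-9\alpha^2d\alpha-3\beta^2d\ell.$$
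The two left-hand coefficients lie in $[0.708,1.398]$ and $[0.618,1.452]$. We obtain, successively,
$$|d\alpha|\le1.42,\quad|d\beta|\le1.84,\quad|dE_i|\le5.7,\quad|d\log N|\le8.2,\quad|d(Np)|\le1.33,\quad|dp|\le0.21.$$
If $d\delta=1$, then also $d\alpha\ge0.7$ and $d\beta\ge0.59$, so $d\log(E_1/E_2)\ge1.58$. In our range, the derivative of (4) with respect to $\log(E_1/E_2)$ is at least $2.9$. Hence $dq\ge4.3$.

**Step 3: the cross form.** Let $(p^\pm,q^\pm,\rho^\pm)$ be the final coordinates obtained from $(\pm e,c)$. By Poincaré-Miranda, the map $(\delta^+,\delta^-)\mapsto(q^+,q^-)$ on $Q$ covers $I^2$. Along any segment in $Q$, one of $q^\pm$ is strictly monotone with $|dq^\pm|\ge4.3$. The map therefore has a smooth inverse on $I^2$.

Define $f(q^-,q^+)=p^+$. By symmetry, $p^-=f(q^+,q^-)$. Since $0.21/4.3<1/20$, the function $f$ is $\frac1{20}$-Lipschitz.

By reversal, the whole arc starts at $(q^-,p^-)$ and ends at $(p^+,q^+)$, with drift $\rho^+-\rho^-$. Its second half has outcomes $\mathsf{WLTWT}$, so its first half has outcomes $\mathsf{TLTWL}$. At each switch, the other agent has both coordinates positive, so the arc is regular. ∎

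### B.2 Concatenating Arcs

Arcs with $\frac1{20}$-Lipschitz cross forms $F_k:I^2\to I^2$ can be concatenated by solving
$$(q_k,p_{k+1})=F_k(p_k,q_{k+1}).\tag{5}$$
The index set may be finite or infinite. We prescribe $p$ at the left end and $q$ at the right end whenever those ends exist. System (5) is a contraction in the supremum norm, so it has a unique solution. That solution is smooth and $\frac1{20}$-Lipschitz in the prescribed data.

We compare solutions through the following observation. For bounded nonnegative sequences, with missing terms set to zero,
$$\text{if }\ \nu_k\le\tfrac1{20}\max(\nu_{k-1},\nu_{k+1})+\epsilon_k\ \text{ for all }k,\quad\text{then }\ \nu_k\le2\sup_j10^{-|k-j|}\epsilon_j.\tag{6}$$
To see this, multiply the $j$-th inequality by $10^{-|k-j|}$ and take the supremum over $j$.

### B.3 Proof of Lemma 4.2

**Step 1: future itineraries.** For $\omega\in\{\pm\}^{\mathbb N}$ and $p_0=p\in I$, solve (5) with $F_k=F_{\omega_k}$. Let $\gamma_\omega(p)=q_0$, let $D_k(p)$ be the drift of the $k$-th rally, and set
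$$h_\omega(p)=\sum_{k\ge0}\big(D_k(p)-D_k(0)\big),\qquad\xi_\omega=\gamma_\omega(0),\qquad\psi_\omega=h_\omega'(0).$$
Differentiating (5) and applying (6) shows that the first two $p$-derivatives of the $k$-th unknown are $O(10^{-k})$, uniformly in $\omega$. Hence $\gamma_\omega$ and $h_\omega$ are uniformly bounded in $C^2$. By (6), they depend continuously on $\omega$ in $C^0$, and therefore in $C^1$. Also, $0<|\xi_\omega|<0.01$.

Call $\omega$ *finite* if it is eventually $+$. In that case the solution tends geometrically to $(p_*,p_*)$, so $\chi_\omega=\sum_kD_k(0)$ converges.

**Step 2: comparable gaps.** The starting points of the $+$ and $-$ rallies form disjoint compact sets, contained in $q>0$ and $q<0$, respectively. The return map is Lipschitz on them. Hence there is $c_0\in(0,1)$ such that $|\xi_\omega-\xi_{\omega'}|\ge c_0^{n+1}$ whenever $\omega$ and $\omega'$ first differ at index $n$.

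We claim that every prefix has three finite extensions whose values $\xi_1<\xi_2<\xi_3$ satisfy
$$\min(\xi_2-\xi_1,\ \xi_3-\xi_2)\ge\tfrac{c_0}2(\xi_3-\xi_1).\tag{7}$$
Suppose this fails for a prefix of length $n$. Then every finite set of its values splits into two parts, clustered at the two extremes, whose diameters are at most $c_0/2$ times the original diameter. By induction, such a set is covered by $2^j$ sets of diameter at most $(c_0/2)^j$. However, there are $2^{j+1}$ finite extensions with values pairwise at least $c_0^{n+j+1}$ apart. This is a contradiction for large $j$.

**Step 3: short exchanges.** Consider an exchange won by agent 1, whose middle phase has small duration $\mu^2/3$. Primes refer to the second tie. As in Step 2 of B.1, $E_1'=E_1+3\beta$ and $E_2'=E_2-3\alpha$, with
$$\tfrac{\mu^2}3=\beta^2(3E_1+4\beta)=\alpha^2(3E_2-5\alpha),\qquad-Nq=\tfrac{\mu^2}3+3\alpha^3,\qquad N'p'=\tfrac{\mu^2}3+3\beta^3.$$
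Put $\bar E_i=(E_i+E_i')/2$, $V_i=\bar E_i^{3/2}$, and $y_i=|E_i'-E_i|/\bar E_i$. Rescale so that $V_1+V_2=1$. For both agents, the first equation reads $y_i\sqrt{1-y_i/18}=\mu/V_i$. Hence
$$y_i=\frac\mu{V_i}+\frac{\mu^2}{36V_i^2}+\frac{5\mu^3}{2592V_i^3}+O(\mu^4),$$
$$\big|E_i'^{\,3/2}-E_i^{3/2}\big|=\frac32V_i\Big(y_i-\frac{y_i^3}{96}\Big)+O(\mu^5)=\frac{3\mu}2+\frac{\mu^2}{24V_i}-\frac{11\mu^3}{864V_i^2}+O(\mu^4).$$
Since $e^\rho=1+O(\mu^2)$, the drift of the exchange is
$$D^{\rm ex}=\frac{\mu^2}{24}\big(V_1^{-1}-V_2^{-1}\big)-\frac{11\mu^3}{864}\big(V_1^{-2}-V_2^{-2}\big)+O(\mu^4).$$
Moreover,
$$N|q|=\frac{\mu^2}3+\frac{\mu^3}{9V_2}+O(\mu^4),\qquad N'p'=\frac{\mu^2}3+\frac{\mu^3}{9V_1}+O(\mu^4).$$

To remove the quadratic term of the drift, define
$$K(E_1,E_2)=-\frac{E_1^{-3/2}-E_2^{-3/2}}{16\,\big(E_1^{3/2}+E_2^{3/2}\big)}.$$
The product $NK$ is scale invariant. By (4), it is a smooth function $\Lambda(\xi)$ of $\xi=p+q$. The two values $K(E_1,E_2)$ and $K(E_1',E_2')$ each differ by $O(\mu)$ from $-(V_1^{-1}-V_2^{-1})/16$, and their average differs from it by $O(\mu^2)$. Consequently,
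$$D^{\rm ex}+\Lambda(\xi)|q|+\Lambda(\xi')p'=-\Big(\frac{11}{864}+\frac1{144}\Big)\big(V_1^{-2}-V_2^{-2}\big)\mu^3+O(\mu^4).$$

By (4), $\Delta=\xi'-\xi$ equals $\mu$ times a smooth positive function. So $(\xi,\xi')$ are smooth coordinates on short exchanges, up to $\Delta=0$. In these coordinates, $q$ and $p'$ have gradients $O(\Delta)$, and
$$|q|,\ p'=k(\xi)\Delta^2+O(\Delta^3),\qquad D^{\rm ex}+\Lambda(\xi)|q|+\Lambda(\xi')p'=G(\xi)\Delta^3+O(\Delta^4).\tag{8}$$
Here $k>0$ and $G$ are smooth, and $G(\xi)\ne0$ for $\xi\neq0$.

Solving $\xi=p+q(\xi,\xi')$ and $\xi'=q'+p'(\xi,\xi')$ by the implicit function theorem gives a local cross form with derivative $O(\Delta)$. It is $\frac1{20}$-Lipschitz when $\Delta$ is small.

**Step 4: gluing.** Take finite $\omega,\omega'$ with $\Delta_0=\xi_{\omega'}-\xi_\omega>0$ small. The system
$$\xi=q+\gamma_\omega(q),\qquad\xi'=p'+\gamma_{\omega'}(p')$$
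is a contraction in $(\xi,\xi')$ on the ball of radius $\Delta_0/4$ around $(\xi_\omega,\xi_{\omega'})$. Its solution is within $O(\Delta_0^2)$ of the center.

The resulting exchange is followed by the rallies $\omega'$. It is preceded by the reversal of the trajectory that starts at $(q,\gamma_\omega(q))$ with rallies $\omega$. The total drift is
$$\Theta(\omega,\omega')=\chi_{\omega'}-\chi_\omega+R(\omega,\omega'),\qquad R=-h_\omega(q)+D^{\rm ex}+h_{\omega'}(p').$$
Let $\zeta_\omega=\psi_\omega-\Lambda(\xi_\omega)$, which is continuous on $\{\pm\}^{\mathbb N}$. By (8) and the uniform $C^2$ bounds,
$$R(\omega,\omega')=\zeta_\omega|q|+\zeta_{\omega'}p'+G(\xi_\omega)\Delta_0^3+O(\Delta_0^4).$$

We distinguish two cases.

- If $\zeta_{\omega^0}\ne0$ for some $\omega^0$, set $n=2$ and $C_1=2\zeta_{\omega^0}k(\xi_{\omega^0})$.
- If $\zeta\equiv0$, take any $\omega^0$ and set $n=3$ and $C_1=G(\xi_{\omega^0})$.

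In both cases $C_1\neq0$, and $R=(C_1+o(1))\Delta_0^n$ as $\omega,\omega'\to\omega^0$.

Choose a triple satisfying (7) that extends a long prefix of $\omega^0$, and put $t=(\xi_2-\xi_1)/(\xi_3-\xi_1)$. The terms $\chi$ cancel, so
$$\Theta_{13}-\Theta_{12}-\Theta_{23}=C_1(\xi_3-\xi_1)^n\big(1-t^n-(1-t)^n+o(1)\big).$$
This is nonzero because $t\in[c_0/2,1-c_0/2]$. Hence one of the three trajectories has nonzero total drift. ∎

### B.4 Proof of Lemma 4.3

Write the trajectory of Lemma 4.2 as $+^\infty S_1+^\infty$, where $S_1$ is a finite word. Its reversal $+^\infty S_{-1}+^\infty$ has drift $-\Theta$ and the same number of switches in its central word. The trajectory $+^\infty\sigma+^\infty$ given by (5) is its own reversal by uniqueness, so it has zero total drift.

Let $J=[p_*-r,p_*+r]$ and $J'=[p_*-2r,p_*+2r]$. Define block $(\sigma,\tau)$ by the word
$$+^n\,\sigma\,+^{2n}S_\tau\,+^n.$$
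Property 1 holds for the fourth phase of the rally $\sigma$.

Extend the cross form of the exchange from a small square to $I^2$ by composing it with the nearest-point projection. This preserves its Lipschitz constant. Now solve (5) with boundary data in $J'\times J'$.

Compare the solution with the concatenated truncations of $+^\infty\sigma+^\infty$ and $+^\infty S_\tau+^\infty$. That concatenation satisfies (5) up to errors $O(10^{-n})$ at the junction and $O(r+10^{-n})$ at the ends. By (6), the differences sum to $O(r+10^{-n})$, and the difference at the exchange is $O(10^{-n})$.

For large $n$, the projection is therefore inactive, and the solution is a regular arc depending smoothly on the data. Its drift is $\tau\Theta+O(r+10^{-n})$. Its cross form is $\frac1{20}$-Lipschitz and maps $(p_*,p_*)$ to within $O(10^{-n})$ of itself. Choosing first $r$ small and then $n$ large gives properties 2 and 3. ∎

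## C OMITTED PROOFS FROM SECTION 5

### C.1 Proof of Theorem 5.1

Let $L>0$ be a Lipschitz constant for the four block drifts. A *vertical curve* is a $C^1$ graph $q\in J\mapsto(p(q),q,\rho(q))$ in a component of $\Sigma$, with
$$p(q)\in J,\qquad|dp|\le|dq|,\qquad|d\rho|\le2L|dq|.$$
Along such a curve, $\rho$ varies by at most $S=2L|J|$.

**Curves map to curves.** Fix a block with cross form $F=(F^1,F^2)$. For each $q'\in J'$, the equation $q=F^1(p(q),q')$ has a unique solution in $J$, by contraction. These solutions form a subarc of the curve, on which the limit return map makes $q'$ run over $J'$ and keeps $p'$ in a compact subset of $\operatorname{int}J$. From $|dq|\le\frac1{20}\max(|dp|,|dq'|)$ we get
$$|dq'|\ge20|dq|,\qquad|dp'|\le\tfrac1{20}|dq'|,\qquad|d\rho'|\le1.1L|dq'|.$$
These bounds satisfy the conditions for a vertical curve with room to spare.

By Lemma 3.1(i), there are a neighborhood $\mathcal U$, independent of the learning rates, and a threshold $\rho_*$, depending on them, such that the following holds for SPGD in any game of $\mathcal U$. For each block $(\sigma,\tau)$, every vertical curve in $\rho\ge\rho_*$ has a subarc that follows the phases of the block and is mapped onto a vertical curve, with
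$$\Theta/2\le\tau(\rho'-\rho)\le3\Theta/2.$$

**Steering.** Put $\kappa=\Theta/3$, $C_0=S+2\Theta$, and $\hat r_k=\frac32r_k$, so that $|\hat r_{k+1}-\hat r_k|\le\Theta/2$. Take $r_*$ with $\frac32r_*\ge\rho_*+C_0$.

Suppose that $|\rho-\hat r_k|\le C_0$ on a vertical curve. We choose $\sigma=\omega_k$, and choose $\tau$ as follows.

- If $\rho\le\hat r_k$ somewhere on the curve, take $\tau=1$. Then $\rho-\hat r_k\in[-C_0,S]$, so $\rho'-\hat r_{k+1}\in[-C_0,C_0]$.
- Otherwise, take $\tau=-1$. Then $\rho-\hat r_k\in(0,C_0]$, so $\rho'-\hat r_{k+1}\in[-2\Theta,C_0]$.

Thus the bound is preserved. Start at any index $-n$ from the curve $p=p_*$, $\rho=\hat r_{-n}$. The chosen subarcs pull back to nested compact sets, and a point in their intersection follows the prescription for all $k\ge-n$.

For each $k$, the corresponding section points lie in a compact set independent of $n$, and there are finitely many block types. A diagonal subsequence as $n\to\infty$ gives a bi-infinite trajectory. Number its phases so that the marked phase of block $k$ has index $kM$. This proves (i).

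On block $k$, the trajectory rescaled by $\lambda=e^{2\rho/3}$ is uniformly close to a compact family of regular arcs, and $\lambda$ is within a constant factor of $e^{r_k}$. So $\max_{i,j}w_j^{(i)}$ is within a constant factor of $e^{r_k}$, and each phase duration is within a constant factor of $e^{3r_k}$. Adjacent targets differ by at most $\kappa$, so the shift in numbering only changes the constants. This proves (ii). ∎

### C.2 Proof of Corollary 5.2

Call a moment *sharp* if both agents give probability at least $0.9$ to their most likely actions. By Lemma 3.1, after increasing $r_*$ we may assume that every phase of our trajectories contains a sharp interval occupying a fixed fraction of that phase. We may also assume that the section points are sharp.

*(a)* The states whose whole trajectory has depth within $C$ of $r$ form a compact invariant interior set. Take $r_k\equiv r$, and place time $0$ at the start of block $0$. Block durations are bounded by some $T$.

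Suppose that two such trajectories stay within $0.1$ of each other, in the maximum norm, on $[0,(k+1)T]$. At a sharp moment of either one, they have the same most likely actions. In particular, this holds at time $0$.

Assume that at some time both are in their $n$-th phase, with the same actions. Consider the first later moment that is sharp for one of them and has different actions. At that moment both have left phase $n$. Neither can have completed phase $n+1$, since that phase contains a sharp moment. So both are in phase $n+1$, again with the same actions.

By induction, their first $k$ tosses agree. Different toss words therefore give $2^k$ separated trajectories, and the entropy is at least $(\log2)/T$.

*(b)* On each half of $\mathbb Z$, choose targets that are constant, tend to infinity, or return to $r_*$ between higher and higher peaks. For the last claim, take targets tending to infinity in both directions. A function that blows up at the border cannot be monotone on that trajectory.

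*(c)* Take $r_k=r_*+\kappa\max(k,0)$. Phase durations then grow geometrically. Hence there are $c>0$ and arbitrarily large $t$ such that $[t,(1+c)t]$ is sharp. If the time averages $\bar{\mathbf x}^{(i)}$ converged to the uniform equilibrium, so would the averages over these intervals, which is impossible.

The sum of the regrets equals
$$t\Big(\max_j(A^\circ\bar{\mathbf x}^{(1)})_j+\max_j(A^\circ\bar{\mathbf x}^{(2)})_j\Big).$$
The bracket is continuous, nonnegative, and zero only at the equilibrium. Its upper limit is therefore positive. ∎

### C.3 Proof of Theorem 5.3

Call a continuous path of initializations *crossing* if, at a time depending continuously on the initialization, the trajectories lie on $\Sigma$ with $(p,q)\in J^2$ and $\rho\ge\rho_*$, and $q$ runs from one end of $J$ to the other. The curve $p=p_*$, $q\in J$, $\rho=\rho_*$ is crossing at time zero.

Fix a block $(\sigma,1)$. The value $q'$ is determined by $(p,q)$, so $F^1(p,\cdot)$ is injective and hence strictly monotone. The starting points of the block with $p\in J$ therefore fill the strip between the two graphs $q=F^1(p,q')$ given by the endpoints $q'$ of $J'$. Both graphs lie in $q\in\operatorname{int}J$.

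Every crossing path thus has a subpath inside this strip that joins the two graphs. Along it, the limit value of $q'$ runs from one end of $J'$ to the other.

Take $\rho_*$ large and the game close to RPS. By Lemma 3.1(ii), the actual return points depend continuously on the initialization and are uniformly close to the limit ones. A further subpath is therefore crossing at the end of the block, with $\rho$ increased by at least $\Theta/2$.

Apply this successively to the blocks $(\omega_k,1)$, and take a point in the intersection of the nested compact subpaths. Its trajectory has the prescribed outcomes, with $M_0$ the position of the marked phase. Moreover, $\rho\to\infty$, so the trajectory converges to the border. For large $\rho_*$, every phase lasts many steps, so the phases of the interpolation are those of the iterates. ∎
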